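# A James Theorem for Compact Sets of Directions in Banach Space with Applications to Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which perturbations are needed in the Bishop–Phelps theorem. Let a bounded subset of a real Banach space fail to be relatively weakly compact, and let a family of bounded functions on it be compact in the uniform norm. We prove that one linear functional can be added to the whole family so that no member attains its infimum. James's theorem is the case of the zero function. The compactness assumption is exact: in a nonreflexive space, a nonempty set $Q$ of functionals is relatively norm compact if and only if every bounded closed convex set whose support functionals meet all translates of $Q$ is weakly compact. Using minimal time functions, we also determine the weak\* compact convex sets of directions containing the origin along which the Bishop–Phelps theorem holds for all bounded closed convex sets. The results are applied in two ways. First, we show that weak compactness is necessary for the solvability, under all linear tilts, of equilibrium problems on bounded sets with compact data. Second, for bounded closed convex dynamics containing the origin that are not weakly compact, we construct convex inequalities that have generalized global error bounds although no infeasible point has a generalized projection.

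## 1 Introduction

Two classical theorems describe the functionals that attain their infimum on a bounded closed convex subset $C$ of a real Banach space $X$. By the theorem of Bishop and Phelps [4], every functional acquires this property after a suitable small perturbation. By the theorem of James [11], all functionals have it without perturbation only if $C$ is weakly compact. The ordering argument behind the first theorem led to Ekeland's variational principle [9] and to the invariant-point theorem of Dancs et al. [7].

More recently, the distance in these principles has been replaced by a minimal time function, which singles out a set of admissible directions. Durea et al. [8] obtained a directional Ekeland principle in this way. Long [14] proved an invariant-point theorem for the minimal time function of a bounded closed convex set, and applied it to equilibrium problems and error bounds. Asymmetric distances are treated in [6]. This line of work raises a question about the theorem from which it started. Suppose that a functional may be perturbed only in directions taken from a given set $Q\subset X^*$. Does the Bishop–Phelps theorem survive, or does James's obstruction reappear? The two classical theorems settle the extreme cases, in which $Q$ is the unit ball or the origin.

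James's theorem has been extended in several ways. A space is reflexive if the norm attaining functionals contain a nonempty relatively weak\* open part of the dual sphere [12], although they can have interior points in the norm topology after renorming any space [2]. There are one-sided versions [5], and versions for linear tilts of one nonlinear function [15, 16, 18]. Linear subspaces of non-attaining functionals are studied in [1]. The weak compactness criteria in these papers assume attainment for every functional in a prescribed set. In our question only one functional in each translate of $Q$ is assumed to attain its infimum, and nothing is known about which one.

In this paper, we prove that James's theorem nevertheless remains true for every relatively norm compact set $Q$, and that in a nonreflexive space it remains true for no other set. The positive part holds in all real Banach spaces, for nonconvex bounded sets and for compact families of nonlinear perturbations. To our knowledge, it is new even when $Q$ is a segment. It applies to problems that are not minimization problems, because their solutions minimize a function that depends on the solution itself. We then treat the Bishop–Phelps side. For weak\* compact convex sets $Q$ containing the origin, we give a necessary and sufficient condition for the theorem to hold along $Q$ on all bounded closed convex sets. For example, positive perturbations suffice in a Banach lattice exactly when it contains no copy of $c_0$.

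Section 2 fixes the notation and proves four lemmas. Section 3 contains the James-type theorem, its converse and the directional Bishop–Phelps theorem. Section 4 gives applications to the existence of solutions and to generalized global error bounds. Section 5 records what remains open.

## 2 Notations and Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $B_X$, $B_{X^*}$ are the closed unit balls. Compactness without an adjective refers to the norm topology. For a nonempty set $A$, $\ell_\infty(A)$ is the space of bounded real functions on $A$ with the uniform norm. When $A\subset X$ is bounded, we regard functionals as elements of $\ell_\infty(A)$. The polar of $F\subset X$ is $F^\circ:=\{\psi\in X^*\mid \langle\psi,v\rangle\le 1,\ \forall v\in F\}$.

We use the following form of the subdifferential sum rule (see, e.g., [21]).

**(SR)** If a continuous convex function $\varphi$ on $X$ attains its minimum over a convex set $C$ at $\bar x$, then some element of $\partial\varphi(\bar x)$ attains its minimum over $C$ at $\bar x$.

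**Definition 2.1** For nonempty sets $F,S\subset X$ and $x,y\in X$, the minimal time functions are
$$T_F(x,S):=\inf\{t\ge0\mid (x+tF)\cap S\neq\emptyset\},\qquad T_F(x,y):=T_F(x,\{y\}).$$

**Remark 2.1** Let $F$ be closed and convex, possibly unbounded, with $0\in\operatorname{int}F$. By the bipolar theorem,
$$T_F(x,y)=\max_{\psi\in F^\circ}\langle\psi,y-x\rangle. \tag{1}$$
Hence $T_F$ satisfies the triangle inequality, $T_F(x,\cdot)$ is continuous and convex, and its subdifferential at $x$ is $F^\circ$. The sets $F^\circ$ obtained in this way are exactly the weak\* compact convex sets containing the origin.

**Definition 2.2** For a nonempty set $C\subset X$, let $\Sigma(C)$ be the set of functionals that attain their infimum on $C$. Given $\emptyset\ne Q\subset X^*$, we say that $\Sigma(C)$ is *dense along* $Q$ iff for all $x^*\in X^*$ and $\epsilon>0$ there is $\psi\in Q$ with $x^*+\epsilon\psi\in\Sigma(C)$.

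Since $\Sigma(C)$ is a cone, this holds iff $\Sigma(C)$ meets every translate of $Q$.

The first two lemmas go back to James [11] and Pryce [17]. We include their proofs in the form that we need.

**Lemma 2.1** *Let $(y_n)$ be a bounded sequence in $X$ with no weakly convergent subsequence. Then there are $\theta>0$, a subsequence $(x_n)$ of $(y_n)$ and a sequence $(g_j)\subset B_{X^*}$ such that*
$$\langle g_j,x_n\rangle=0\ \text{ for } n<j,\qquad |\langle g_j,x_n\rangle-\theta|\le 4^{-n}\theta\ \text{ for } n\ge j. \tag{2}$$

*Proof* By the Eberlein–Šmulian theorem, $(y_n)$ has a weak\* cluster point $x^{**}\in X^{**}\setminus X$. Fix $0<\theta<d(x^{**},X)$. Suppose that $x_i$ and $g_i$ have been chosen for $i<j$, and let $E:=\operatorname{span}\{x_i\mid i<j\}$. The norm of the restriction of $x^{**}$ to $E^\perp$ is $d(x^{**},E)>\theta$. So there is $g_j\in B_{X^*}\cap E^\perp$ with $\langle x^{**},g_j\rangle=\theta$. Since $x^{**}$ is a cluster point, there is a later term $x_j$ of $(y_n)$ with $|\langle g_i,x_j\rangle-\theta|\le4^{-j}\theta$ for all $i\le j$. □

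**Lemma 2.2** *Let $(g_j)$ be a bounded sequence in $\ell_\infty(A)$ and let $Y$ be a separable linear subspace of $\ell_\infty(A)$. Then $(g_j)$ has a subsequence whose pointwise lower and upper limits $\underline g$ and $\overline g$ satisfy*
$$\sup_A\,(y-t\underline g)=\sup_A\,(y-t\overline g)\quad\text{for all } y\in Y,\ t\ge0.$$

*Proof* Let $(y_i)$ be a dense sequence in $Y$ in which each term occurs infinitely often. We choose infinite sets $\mathbb N=N_0\supset N_1\supset\cdots$ as follows. Given $N_{i-1}$, let $l_i$ be the pointwise lower limit of $(g_j)_{j\in N_{i-1}}$. Pick $a_i\in A$ with
$$y_i(a_i)-l_i(a_i)>\sup_A(y_i-l_i)-1/i,$$
and take $N_i\subset N_{i-1}$ along which $g_j(a_i)\to l_i(a_i)$. For a diagonal subsequence, $\underline g\ge l_i$ and $\overline g(a_i)=l_i(a_i)$. Therefore
$$\sup_A(y_i-\overline g)\ge y_i(a_i)-l_i(a_i)>\sup_A(y_i-\underline g)-1/i.$$
Repetition and density give the assertion for $t=1$, since the opposite inequality is trivial. The case $t>0$ follows by scaling, and the case $t=0$ is obvious. □

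**Definition 2.3** A sequence $(v_j)$ in a vector space is a *tail sequence* of $(g_j)$ iff $v_j\in\operatorname{conv}\{g_i\mid i\ge j\}$ for all $j$.

A tail sequence of a tail sequence of $(g_j)$ is again a tail sequence of $(g_j)$. The next lemma allows us to handle a whole family of problems at once.

**Lemma 2.3** *Let $D:=\operatorname{conv}\{g_j\mid j\ge1\}$, let $\mathcal P\subset\ell_\infty(D)$ be a relatively compact family of convex functions, and let $\eta>0$. Then $(g_j)$ has a tail sequence on whose convex hull every member of $\mathcal P$ has oscillation at most $\eta$.*

*Proof* Consider first one function $\Phi\in\mathcal P$. The numbers
$$\alpha_m:=\inf\{\Phi(v)\mid v\in\operatorname{conv}\{g_i\mid i\ge m\}\}$$
increase to a finite limit $\alpha$. Fix $m$ with $\alpha_m>\alpha-\eta/4$, and choose $v_j\in\operatorname{conv}\{g_i\mid i\ge m+j\}$ with $\Phi(v_j)<\alpha+\eta/4$. On $\operatorname{conv}\{v_j\mid j\ge 1\}$ we have $\Phi<\alpha+\eta/4$ by convexity, and $\Phi>\alpha-\eta/4$ by the choice of $m$. So the oscillation of $\Phi$ there is at most $\eta/2$, and this remains true for every further tail sequence. Applying this step successively to the members of a finite $\eta/4$-net of $\mathcal P$ proves the lemma. □

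The last lemma is close to Johnson's description of noncompact operators [13]. We need the functionals to belong to the given set.

**Lemma 2.4** *Let $Q\subset X^*$ be bounded and not relatively compact. Then there are $(\chi_n)\subset Q$ and a bounded sequence $(x_n)\subset X$ such that $\langle\chi_n,x_n\rangle=1$ and $|\langle\chi_k,x_n\rangle|\le1/4$ for $k\ne n$.*

*Proof* As $Q$ is bounded but not totally bounded, there are $\delta>0$ and $(\psi_n)\subset Q$ such that the distance from $\psi_n$ to $\operatorname{span}\{\psi_k\mid k<n\}$ is at least $\delta$. This distance is the norm of $\psi_n$ on $\bigcap_{k<n}\ker\psi_k$. Hence there are $z_n\in X$ with
$$\|z_n\|\le2/\delta,\qquad\langle\psi_n,z_n\rangle=1,\qquad\langle\psi_k,z_n\rangle=0\ \text{ for } k<n.$$
These relations pass to subsequences of the pairs $(\psi_n,z_n)$. By a diagonal argument we may assume that $a_n:=\lim_k\langle\psi_k,z_n\rangle$ exists for every $n$. After a further extraction, $|a_n-a_m|\le1/12$ for all $m,n$, and $|\langle\psi_k,z_n\rangle-a_n|\le1/12$ for $k>n$. Put $\chi_n:=\psi_{2n}$ and $x_n:=z_{2n}-z_{2n+1}$. □

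## 3 Necessary and Sufficient Conditions for Directional Attainment

We begin with the main result. No continuity or convexity is required of the functions.

**Theorem 3.1** *Let $(y_n)$ be a bounded sequence in $X$ with no weakly convergent subsequence. There is $\kappa>0$, depending only on this sequence, with the following property. Let $A\subset X$ be a bounded set containing $(y_n)$, let $r>0$, and let $\mathcal H$ be a nonempty relatively compact subset of $\ell_\infty(A)$ such that*
$$\limsup_{n\to\infty}h(y_n)\le\inf_A h+\kappa r\quad\text{for all } h\in\mathcal H. \tag{3}$$
*Then there is $x^*\in X^*$ with $\|x^*\|\le r$ such that none of the functions $h+x^*$, $h\in\mathcal H$, attains its infimum on $A$.*

*Consequently, if a bounded set $A\subset X$ is not relatively weakly compact and $\mathcal H\subset\ell_\infty(A)$ is relatively compact, then there is $x^*\in X^*$ such that none of the functions $h+x^*$, $h\in\mathcal H$, attains its infimum on $A$.*

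The next result shows that compactness cannot be replaced by any weaker condition, even for linear perturbations.

**Theorem 3.2** *Let $X$ be nonreflexive and let $\emptyset\neq Q\subset X^*$. The following statements are equivalent:*

(i) *$Q$ is relatively compact;*

(ii) *every nonempty bounded closed convex set $C\subset X$ for which $\Sigma(C)$ is dense along $Q$ is weakly compact.*

*If $X$ is separable, they are also equivalent to:*

(iii) *no equivalent norm on $X$ has a closed unit ball $C$ for which $\Sigma(C)$ is dense along $Q$.*

*Proof of Theorem 3.1* The last assertion follows from the first. Indeed, the Eberlein–Šmulian theorem provides the sequence $(y_n)$, and (3) holds for large $r$ because $\mathcal H$ is bounded.

For the first assertion, take $\theta$, $(x_n)$ and $(g_j)$ from Lemma 2.1, and put $\kappa:=\theta/4$. Let $\mathcal K:=\{-2h/r\mid h\in\mathcal H\}$. By (3),
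$$\liminf_{n\to\infty}k(x_n)\ge\sup_A k-\theta/2\quad\text{for all } k\in\mathcal K. \tag{4}$$
It suffices to find $u\in X^*$ with $\|u\|\le2$ such that none of the functions $k+u$, $k\in\mathcal K$, attains its supremum on $A$. Then $x^*:=-ru/2$ has the required properties. Write
$$P_k(z):=\sup_A\,(k+z)\quad\text{for } k\in\mathcal K,\ z\in X^*.$$
Each $P_k$ is convex and continuous, and $|P_k(z)-P_{k'}(z)|\le\|k-k'\|_\infty$.

*Step 1. Making the suprema independent of a cluster point.* Let $Y$ be the closed linear span of $\mathcal K\cup\{g_j\mid j\ge1\}$ in $\ell_\infty(A)$. It is separable. Replace $(g_j)$ by the subsequence given by Lemma 2.2. We still have
$$\langle g_j,x_n\rangle=0\ \text{ for } j>n,\qquad\lim_{n\to\infty}\langle g_j,x_n\rangle=\theta\ \text{ for each } j. \tag{5}$$
Fix a weak\* cluster point $w_0$ of $(g_j)$. By (5), $w_0$ vanishes at every $x_n$. If $w$ is a weak\* cluster point of any tail sequence of $(g_j)$, then both $w$ and $w_0$ lie between $\underline g$ and $\overline g$ on $A$. Hence
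$$\sup_A\,(y-tw)=\sup_A\,(y-tw_0)\quad\text{for all } y\in Y,\ t\ge0. \tag{6}$$

*Step 2. A growth estimate for the whole family.* For $n\ge0$ put
$$\Lambda_n:=\frac1{(n+1)!},\qquad\lambda_{n+1}:=\Lambda_n-\Lambda_{n+1},\qquad c_n:=\frac\theta4\,(1+2^{-n}).$$
Thus $\sum_{i>n}\lambda_i=\Lambda_n$ and $\Lambda_0=1$. We construct sequences $(g^n_j)_{j\ge1}$, $n\ge0$, starting from $g^0_j:=g_j$, each of which is a tail sequence of the preceding one. We use the notation
$$D_n:=\operatorname{conv}\{g_j^n\mid j\ge1\},\qquad v_n:=g^n_n\ \ (n\ge1),\qquad u_n:=\sum_{i=1}^n\lambda_i(v_i-w_0),$$
with $u_0=0$. The construction will ensure that
$$P_k\big(u_n+\Lambda_n(v-w_0)\big)\ge P_k(u_n)+c_n\Lambda_n\quad\text{for all } k\in\mathcal K,\ v\in D_n. \tag{7}$$

For $v\in D_0$, (5) gives $\langle v-w_0,x_m\rangle\to\theta$ as $m\to\infty$. By (4), $P_k(v-w_0)\ge P_k(0)+\theta/2$. This is (7) for $n=0$.

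Suppose that (7) holds for some $n$. The convex functions
$$\Phi_k(v):=P_k\big(u_n+\Lambda_n(v-w_0)\big),\qquad k\in\mathcal K,$$
form a relatively compact subset of $\ell_\infty(D_n)$. By Lemma 2.3, we can choose $(g^{n+1}_j)_j$ so that every $\Phi_k$ has oscillation at most $\eta:=(c_n-c_{n+1})\Lambda_{n+1}$ on $D_{n+1}\subset D_n$. Let $s:=\Lambda_{n+1}/\Lambda_n$. Then
$$u_{n+1}=(1-s)\big(u_n+\Lambda_n(v_{n+1}-w_0)\big)+s\,u_n.$$
Convexity of $P_k$, followed by (7) with $v=v_{n+1}$, yields
$$P_k(u_{n+1})\le(1-s)\Phi_k(v_{n+1})+sP_k(u_n)\le\Phi_k(v_{n+1})-c_n\Lambda_{n+1}. \tag{8}$$
For $v\in D_{n+1}$, the point $(1-s)v_{n+1}+sv$ also belongs to $D_{n+1}$. Therefore
$$P_k\big(u_{n+1}+\Lambda_{n+1}(v-w_0)\big)=\Phi_k\big((1-s)v_{n+1}+sv\big)\ge\Phi_k(v_{n+1})-\eta.$$
Together with (8), this proves (7) for $n+1$.

*Step 3. Non-attainment.* The sequence $(v_n)$ is a tail sequence of $(g_j)$. Let $w$ be one of its weak\* cluster points, and set
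$$u:=\sum_{i=1}^\infty\lambda_i(v_i-w),\qquad u_n':=\sum_{i=1}^n\lambda_i(v_i-w),\qquad\bar v_n:=\frac1{\Lambda_n}\sum_{i>n}\lambda_iv_i.$$
Then $\|u\|\le2$ and $u=u'_n+\Lambda_n(\bar v_n-w)$. Moreover, $\bar v_n$ lies in the norm closure of $D_n$, to which (7) extends by continuity. By (6),
$$P_k(u)=P_k\big(u_n+\Lambda_n(\bar v_n-w_0)\big),\qquad P_k(u_n')=P_k(u_n).$$
Hence (7) gives
$$P_k(u)\ge P_k(u_n')+\frac\theta4\Lambda_n\quad\text{for all } k\in\mathcal K,\ n\ge1.$$
Suppose that some $k+u$ attains its supremum at $a\in A$. Then
$$\Lambda_n\langle\bar v_n-w,a\rangle=(k+u)(a)-(k+u_n')(a)\ge P_k(u)-P_k(u'_n)\ge\frac\theta4\Lambda_n.$$
Since $\|\bar v_n-v_{n+1}\|\le2\Lambda_{n+1}/\Lambda_n\to0$, we obtain $\liminf_n\langle v_n-w,a\rangle\ge\theta/4$. This is impossible, because $w$ is a weak\* cluster point of $(v_n)$. □

*Proof of Theorem 3.2* [(i) ⇒ (ii) ⇒ (iii)]. A bounded closed convex set that is not weakly compact is not relatively weakly compact. So the first implication follows from Theorem 3.1 with $\mathcal H=Q$. The second holds because $X$ is not reflexive.

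[Converse implications]. Suppose that $Q$ is not relatively compact. We construct a symmetric bounded closed convex set $C$, not weakly compact, such that $\Sigma(C)$ meets every translate of $Q$. When $X$ is separable, $C$ will contain $B_X$, and so it will be the unit ball of an equivalent norm. By symmetry, we may work with suprema.

If $Q$ is bounded, put $Q':=Q$. Otherwise, choose $\psi_n\in Q$ with $\|\psi_n\|\ge n$ and put $Q':=\{\psi_n/\|\psi_n\|\mid n\ge1\}$.

*Case 1: $Q'$ is relatively compact.* Then $Q$ is unbounded, and we may assume that $\psi_n/\|\psi_n\|\to\psi$ with $\|\psi\|=1$. Take $z\in X$ with $\langle\psi,z\rangle=2$ and let $C:=\overline{\operatorname{conv}}\,(B_X\cup\{z,-z\})$. For any $x^*$ and all large $n$, one has $\langle x^*+\psi_n,z\rangle\ge\|x^*+\psi_n\|$. Thus $x^*+\psi_n$ attains its supremum on $C$ at $z$.

*Case 2: $Q'$ is not relatively compact.* Apply Lemma 2.4 to $Q'$, and let $M:=\sup_n\|\chi_n\|$ and $R:=8M+4$. Choose a sequence $(u_n)\subset B_X$ that is not relatively weakly compact, and take it dense in $B_X$ if $X$ is separable. For $n\ge1$ define the finite sets
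$$E_{2n}:=\{R(x_{2n}-x_{2n+1})\pm u_n\},\qquad E_{2n+1}:=-E_{2n},$$
and let $C$ be the closed convex hull of their union. The set $C$ is bounded and symmetric, and it contains every $u_n$. Hence it is not weakly compact, and it contains $B_X$ in the separable case.

On $E_k$ we have $\chi_k\ge3R/4-M$. On $E_j$ with $j\ne k$ we have $\chi_k\le R/2+M$. Consequently,
$$\langle\chi_k,e-e'\rangle\ge1\quad\text{for } e\in E_k,\ e'\in E_j,\ j\ne k. \tag{9}$$
Given $x^*$, choose $k$ and $e\in E_k$ with $\langle x^*,e\rangle>\sup_Cx^*-1$. There is $t\ge1$ with $t\chi_k\in Q$. By (9), $x^*+t\chi_k$ is larger at $e$ than at any point of $\bigcup_{j\ne k}E_j$. Its supremum on $C$ is therefore attained in the finite set $E_k$. □

**Remark 3.1** For a single function $h$, the last assertion of Theorem 3.1 is known [15, 16, 18]. The use of a series of convex combinations and of Lemma 2.2 follows James [11], Pryce [17] and Simons [20]. In their arguments, each term is chosen to nearly minimize one convex function. Several convex functions need not have a common near-minimizer, so we instead shrink the set of candidates until all the functions are nearly constant on it. The construction in Case 2 uses uniformly exposed sets in the spirit of Schachermayer's property $\alpha$ [19].

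The bound on $\|x^*\|$ in Theorem 3.1 gives a local statement.

**Corollary 3.1** *Let $A\subset X$ be nonempty and bounded, $f\in\ell_\infty(A)$, $U\subset X^*$ open, and $Q\subset X^*$ nonempty and compact. Assume that for all $x^*\in U$ and $\epsilon>0$ there is $\psi\in Q$ such that $f+x^*+\epsilon\psi$ attains its infimum on $A$. Then, for every $x^*\in U$, each minimizing sequence of $f+x^*$ on $A$ has a weakly convergent subsequence.*

*Proof* Suppose that the conclusion fails for $x_0^*\in U$ and a minimizing sequence $(y_n)$. Choose $r>0$ with $x_0^*+rB_{X^*}\subset U$. For small $\epsilon>0$, the family $\mathcal H:=f+x_0^*+\epsilon Q$ satisfies (3). Theorem 3.1 then gives a point $x_0^*+x^*\in U$ at which the assumption fails. □

**Example 3.1** Weak compactness of the set of directions is not enough. Let $X=\ell_1$, let $C$ be the closed convex hull of the unit vectors $e_n$, and let $Q:=\{0\}\cup\{-e_n^*\mid n\ge1\}\subset\ell_\infty$. Then $Q$ is weakly compact and $C$ is not. Given $x^*$, choose $n$ with $\langle x^*,e_n\rangle<\inf_Cx^*+1$. The functional $x^*-e_n^*$ attains its infimum on $C$ at $e_n$.

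We now turn to sets of directions that work for every $C$. If $F$ is bounded, as in [14], then $F^\circ$ is a neighborhood of the origin and excludes no direction. The new cases of the next theorem are those in which $F$ is unbounded.

**Theorem 3.3** *Let $F\subset X$ be closed and convex with $0\in\operatorname{int}F$. The following statements are equivalent:*

(i) *$\Sigma(C)$ is dense along $F^\circ$ for every nonempty bounded closed convex set $C\subset X$;*

(ii) *for every bounded weakly closed set $A\subset X$, every weakly lower semicontinuous $f:A\to\mathbb R$ that is bounded from below, every $x_0\in A$ and every $\epsilon>0$, there is $\bar x\in A$ such that*
$$f(\bar x)+\epsilon T_F(x_0,\bar x)\le f(x_0)\quad\text{and}\quad f(\bar x)\le f(y)+\epsilon T_F(\bar x,y),\ \ \forall y\in A;$$

(iii) *every bounded sequence $(x_n)$ with $\sum_nT_F(x_n,x_{n+1})<+\infty$ has a weakly convergent subsequence.*

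*Proof* [(iii) ⇒ (ii)]. We use the ordering argument of [4, 7, 14] in the weak topology. Let
$$G(x):=\{y\in A\mid f(y)+\epsilon T_F(x,y)\le f(x)\}.$$
By Remark 2.1, $G(x)$ is weakly closed and contains $x$, and $y\in G(x)$ implies $G(y)\subset G(x)$. Starting from $x_0$, choose $x_{n+1}\in G(x_n)$ with $f(x_{n+1})\le\inf_{G(x_n)}f+2^{-n}$. The series in (iii) converges because $f$ is bounded from below. So a subsequence converges weakly to a point $\bar x$, which belongs to every $G(x_n)$. In particular, the first inequality holds.

If $y\in G(\bar x)$, then $f(\bar x)\le f(x_{n+1})\le f(y)+2^{-n}$ for all $n$. This gives the second inequality for such $y$. For $y\notin G(\bar x)$, it holds by the definition of $G$.

[(ii) ⇒ (i)]. Apply (ii) with $A=C$ and $f=x^*$. Then $\bar x$ minimizes $x^*+\epsilon T_F(\bar x,\cdot)$ on $C$. By (SR) and Remark 2.1, it minimizes $x^*+\epsilon\psi$ on $C$ for some $\psi\in F^\circ$.

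[(i) ⇒ (iii)]. Suppose that (iii) fails for some sequence. By the triangle inequality, a subsequence satisfies
$$T_F(x_n,x_k)\le4^{-n}\quad\text{for } k>n. \tag{10}$$
This property passes to further subsequences, so by Lemma 2.1 we may also assume (2). Put
$$C:=\overline{\operatorname{conv}}\,\{x_n\mid n\ge1\},\qquad x^*:=-\frac4\theta\sum_{j=1}^\infty2^{-j}g_j.$$
By (2), $|\langle x^*,x_n\rangle+4-4\cdot2^{-n}|\le4\cdot4^{-n}$.

Fix $\psi\in F^\circ$ and let $\mu:=\limsup_k\langle x^*+\psi,x_k\rangle=\limsup_k\langle\psi,x_k\rangle-4$. By (1) and (10), $\langle\psi,x_n\rangle\ge\mu+4-4^{-n}$. Hence
$$d_n:=\langle x^*+\psi,x_n\rangle-\mu\ge4\cdot2^{-n}-5\cdot4^{-n}>0.$$
It follows that $\mu$ is the infimum of $x^*+\psi$ on $C$.

Suppose that it is attained at $\bar x$. Write $\bar x$ as the limit, as $i\to\infty$, of finite convex combinations $\sum_nt^i_nx_n$. Then $\sum_nt_n^id_n\to0$, so $t_n^i\to0$ for each $n$. By (2), $\langle g_j,\bar x\rangle=\theta$ for all $j$. On the other hand, the bounded sequence $(g_j)$ tends to zero at each $x_n$, and hence at each point of $C$. This contradiction shows that $x^*+F^\circ$ misses $\Sigma(C)$. □

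**Corollary 3.2** *The set $\Sigma(C)$ is dense along $Q$ for every nonempty bounded closed convex $C\subset X$*

(i) *if and only if $Y$ is reflexive, when $Q=B_{X^*}\cap Y^\perp$ for a closed subspace $Y\subset X$;*

(ii) *if and only if $X$ contains no isomorphic copy of $c_0$, when $X$ is a Banach lattice and $Q=\{\psi\in B_{X^*}\mid\psi\ge0\}$.*

*Proof* Write $Q=F^\circ$ as in Remark 2.1. We check condition (iii) of Theorem 3.3.

(i) Here $T_F(x,y)=d(y-x,Y)$. Every bounded sequence in $Y$ satisfies the summability condition, so the reflexivity of $Y$ is necessary. Conversely, a bounded sequence satisfying that condition converges in $X/Y$. It is therefore the sum of a convergent sequence and a bounded sequence in $Y$.

(ii) Here $T_F(x,y)=\|(y-x)^+\|$. A Banach lattice contains no copy of $c_0$ iff every norm bounded monotone sequence converges in norm [3, Theorem 4.60]. Assume this property, and let $(x_n)$ be bounded and satisfy the summability condition. The sequence $x_n-\sum_{k<n}(x_{k+1}-x_k)^+$ is bounded and decreasing, so $(x_n)$ converges. Conversely, every bounded decreasing sequence satisfies the summability condition. If it has a weakly convergent subsequence, then it converges in norm, by Mazur's theorem and monotonicity. □

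## 4 Applications

We now apply Theorem 3.1 to the two classes of problems considered in [14].

### 4.1 Solvability of Equilibrium and Optimization Problems

Existence theorems for equilibrium problems commonly assume weak compactness of the feasible set. Theorem 4.1 of [14] avoids this assumption at the price of an additional term $\epsilon T_F$. The next result shows that, for compact data, weak compactness is necessary for exact solvability.

**Theorem 4.1** *Let $A\subset X$ be nonempty and bounded, and let $g:A\times A\to\mathbb R$. Assume that*

(i) *$g(x,x)=0$ for all $x\in A$;*

(ii) *$\{g(x,\cdot)\mid x\in A\}$ is a relatively compact subset of $\ell_\infty(A)$;*

(iii) *for every $x^*\in X^*$, there is $\bar x\in A$ such that $g(\bar x,y)+\langle x^*,y-\bar x\rangle\ge0$ for all $y\in A$.*

*Then $A$ is relatively weakly compact.*

*Proof* By (i), the point $\bar x$ in (iii) minimizes $g(\bar x,\cdot)+x^*$ on $A$. Apply Theorem 3.1 to the family in (ii). □

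**Corollary 4.1** *Let $A\subset X$ be nonempty and bounded. Each of the following conditions implies that $A$ is relatively weakly compact.*

(i) *There are $f\in\ell_\infty(A)$ and a map $V:A\to X^*$ with relatively compact range such that, for every $x^*\in X^*$, the mixed variational inequality*
$$\langle V(\bar x)+x^*,y-\bar x\rangle+f(y)-f(\bar x)\ge0,\quad\forall y\in A,$$
*has a solution $\bar x\in A$.*

(ii) *There are $f_1,\dots,f_m\in\ell_\infty(A)$ such that, for every $x^*\in X^*$, the problem of minimizing $(f_1+x^*,\dots,f_m+x^*)$ on $A$ has a weakly efficient point.*

*Proof* Apply Theorem 4.1 with $g(x,y):=\langle V(x),y-x\rangle+f(y)-f(x)$ in case (i), and with $g(x,y):=\max_i\,(f_i(y)-f_i(x))$ in case (ii). In the first case, $g(x,\cdot)$ differs from $f+V(x)$ by a constant that is bounded uniformly in $x$. In the second case, $g(x,\cdot)$ is a Lipschitz function of the vector $(f_1(x),\dots,f_m(x))$, which ranges over a bounded subset of $\mathbb R^m$. So both families are relatively compact. □

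**Remark 4.1** (i) Suppose that $A$ is also closed and convex, $f$ is convex and lower semicontinuous, and $V$ is weak-to-norm continuous. Then Ky Fan's inequality [10] gives the converse of Corollary 4.1 (i). Thus solvability for all $x^*$ is equivalent to the weak compactness of $A$. In contrast with [15, 16, 18], the problem need not come from a potential, and $V$ need not be monotone.

(ii) Let $F$ be as in Remark 2.1 with $F^\circ$ compact. By the Arzelà–Ascoli theorem, $A$ is totally bounded for the seminorm $\max_{\psi\in F^\circ}|\langle\psi,\cdot\rangle|$. By (1), the first two assumptions of Theorem 4.1 then pass from $g$ to $g+\epsilon T_F$. For such dynamics, even the approximate equilibrium problem is solvable under all tilts only on relatively weakly compact sets.

Since $\kappa$ in Theorem 3.1 does not depend on $A$, coercive problems on unbounded sets can be treated as well. For $Q=\{0\}$, the following result is due to Orihuela and Ruiz Galán [16].

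**Theorem 4.2** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and bounded from below, with $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Let $Q\subset X^*$ be nonempty and compact. Assume that for every $x^*\in X^*$ there is $\psi\in Q$ such that $f+x^*+\psi$ attains its infimum. Then all sublevel sets of $f$ are relatively weakly compact. If $f$ is also weakly lower semicontinuous, then $f+x^*$ attains its infimum for every $x^*\in X^*$.*

*Proof* The sublevel sets are bounded. Suppose that one of them contains a sequence $(y_n)$ with no weakly convergent subsequence, and let $\kappa$ be given by Theorem 3.1. Put $M:=\max_{\psi\in Q}\|\psi\|$. Since $f-M\|\cdot\|$ is bounded from below, there is $r>0$ such that
$$\sup_n\,(f+\psi)(y_n)\le\inf_X\,(f+\psi)+\kappa r\quad\text{for all }\psi\in Q.$$
A minimizer $x$ of $f+y^*$ with $\|y^*\|\le r+M$ satisfies $f(x)\le f(y_1)+(r+M)\|x-y_1\|$. By coercivity, all such minimizers lie in one sublevel set $A$ of $f$, which we may take to contain $(y_n)$. Theorem 3.1, applied to $A$ and $\mathcal H:=f+Q$, now contradicts the assumption.

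For the last assertion, note that a minimizing sequence of $f+x^*$ is eventually contained in a sublevel set of $f$. □

**Remark 4.2** Random perturbations cannot replace the Bishop–Phelps theorem either. Let $C$ be bounded, closed, convex and not weakly compact. Let $\xi$ be a random functional whose law is a Radon measure for the norm topology of $X^*$, and let $\eta>0$. Apply Theorem 3.1 to a compact set of probability at least $1-\eta$. It gives $x^*$ such that $x^*+\xi\notin\Sigma(C)$ on an event of probability at least $1-\eta$.

### 4.2 Global Error Bounds without Generalized Projections

Let $f:X\to\mathbb R$ and $S:=\{x\in X\mid f(x)\le0\}$. Following [14], the inequality $f(x)\le0$ has a *generalized global error bound* with respect to $F$ iff there is $\tau>0$ such that
$$T_F(x,S)\le\tau[f(x)]_+\quad\text{whenever } T_F(x,S)<+\infty.$$
For such $x$, the *generalized projection* is $\Pi_F(x,S):=\{y\in S\mid T_F(x,y)=T_F(x,S)\}$.

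The proofs of the necessary conditions in [14, Theorems 4.3 and 4.4] use the compactness of $F$ to find a point of $\Pi_F(x,S)$. For closed convex $S$, weak compactness of $F$ is enough for this purpose. When $F$ is not weakly compact, James's theorem gives a half-space onto which no projection exists. The next theorem shows that the same failure occurs for compact linear systems with arbitrarily prescribed differences between the normals.

**Theorem 4.3** *Let $F\subset X$ be bounded, closed, convex and not weakly compact, with $0\in F$. Let $Q\subset X^*$ be nonempty, compact and convex. Then there are $x^*\in X^*$ and $\tau>0$ such that, for every $\alpha\in\mathbb R$, the function*
$$f(x):=\max_{\psi\in Q}\langle x^*+\psi,x\rangle-\alpha$$
*and its solution set $S$ have the following properties:*

(i) *$T_F(x,S)\le\tau[f(x)]_+$ for all $x\in X$;*

(ii) *$\Pi_F(x,S)=\emptyset$ for all $x\in X\setminus S$.*

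*Proof* By Theorem 3.1, there is $x^*$ such that $x^*+Q$ misses $\Sigma(F)$. The function $p:=f+\alpha$ is continuous and sublinear, and all its subgradients belong to $x^*+Q$. By (SR),
$$p\text{ attains its infimum on no set } x+tF\text{ with } x\in X,\ t>0. \tag{11}$$

(i) By (11), the origin does not minimize $p$ on $F$. So $p(v)<0$ for some $v\in F$. Put $\tau:=-1/p(v)$. Then $f(x+tv)\le f(x)-t/\tau$ for $t\ge0$, and (i) follows.

(ii) Let $x\notin S$ and $t:=T_F(x,S)$. This number is finite by (i). It is positive because $F$ is bounded and $S$ is closed. We have $f\ge0$ on $x+tF$: if $f(x+tv')<0$ for some $v'\in F$, then $x+sv'\in S$ for some $0<s<t$, which is impossible. A point $y\in\Pi_F(x,S)$ would belong to $x+tF$, as $F$ is closed, and would satisfy $f(y)\le0$. It would therefore minimize $p$ on $x+tF$, contrary to (11). □

**Corollary 4.2** *A separable Banach space is nonreflexive if and only if it contains a closed convex cone $S\ne X$, with nonempty interior and containing no line, such that no point outside $S$ has a nearest point in $S$.*

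*Proof* In a reflexive space, nearest points in nonempty closed convex sets always exist.

Let $X$ be separable and nonreflexive. Choose $(x_n^*)\subset B_{X^*}$ separating the points of $X$, and let $Q$ be the closed convex hull of $\{0\}\cup\{x_n^*/n\mid n\ge1\}$, which is compact. Apply Theorem 4.3 with $F=B_X$ and $\alpha=0$. The set $S$ is a closed convex cone, and it has interior points because $p$ takes a negative value. If $v$ and $-v$ belong to $S$, then every element of $x^*+Q$ vanishes at $v$. Hence $\langle x_n^*,v\rangle=0$ for all $n$, and $v=0$. □

## 5 Conclusions

We have shown that James's theorem is stable under compact families of perturbations, linear or not. In a nonreflexive space, the relatively compact sets are the only sets of linear perturbations with this property. For weak\* compact convex sets of directions containing the origin, the Bishop–Phelps theorem for all bounded closed convex sets is equivalent to a completeness property of the associated minimal time function. Two questions are not settled here. The first is to extend Theorem 3.3 to convex sets of directions that are only norm closed. The second is whether separability can be dropped from statement (iii) of Theorem 3.2.
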